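# The Price of Merging: A Zador Theorem for $k$-Sparse Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse Wasserstein barycenter of $m$ distributions on $\mathbb R^d$ can be obtained by computing the unrestricted barycenter and merging it into $k$ points with $k$-means. This raises the cost by at most the $k$-means error. We ask how much of that increase is necessary, and we answer the question for large $k$. For any densities with a finite moment of order greater than two, the smallest possible increase is $(L+o(1))k^{-2/d}$, and we identify $L$. The case $m=1$ is Zador's theorem. For $d\ge3$, the Jacobian determinants of the optimal transport maps determine $L$ within a factor that is below $4.04$, is independent of $m$, and tends to $1$ as $d$ grows. In the plane, the worst case of this factor is $\Theta(\log m)$. Finally, the $k$-means bound is asymptotically exact if and only if all the Jacobians are multiples of the identity. It can be too large by an arbitrary factor even for two Gaussians.

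## 1 Introduction

The Wasserstein barycenter [1] is a standard way to average probability distributions. Given $P^{(1)},\dots,P^{(m)}$ on $\mathbb R^d$, it is the distribution $\mu$ that minimizes
$$\mathtt{Cost}(\nu)=\frac1m\sum_{i=1}^m\mathcal W^2(P^{(i)},\nu).$$
In computations one usually allows $\nu$ at most $k$ atoms. The resulting **$k$-sparse Wasserstein barycenter** problem is also the fractional version of **strictly fair $k$-means**, since each center must receive the same mass from each of $m$ groups.

The problem is NP-hard [5]. Let $\rho$ be the ratio of a vanilla $k$-means algorithm. Yang and Ding [24] obtained the ratio $(2+\sqrt\rho)^2$. Song, Mo, Yang and Ding [22] obtained $1+4\rho+O(\epsilon)$ with their "Relax and Merge" framework, which drops the bound on the support, runs $k$-means on the relaxed solution, and then recomputes the weights and assignments. Cheng, Mo, Song and Ding [6] regularized the relaxation and reached $1+2\rho+\epsilon$. They also proved that $3$ is the approximation threshold of general fractional fair $k$-means in fixed dimension.

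We study the **price of sparsity**
$$E_k=\inf_{|\mathtt{supp}(\nu)|\le k}\mathtt{Cost}(\nu)-\mathtt{Cost}(\mu).$$
This is the part of the cost that the merge step can influence. Constant ratios say little about it, because $E_k\to0$ while $\mathtt{Cost}(\mu)$ stays fixed. The merge inequality behind [22, Lemma 1] and [6] gives
$$E_k\le Q_k(\mu),\tag{1}$$
where $Q_k(\mu)$ is the optimal $k$-means cost of $\mu$. On the line, quantile functions show that (1) is an equality. Our question is whether $k$-means remains the right way to merge in higher dimensions, and what the true price is if it does not.

**Why is the price hard to determine?** Let $T_i$ be the optimal map from $\mu$ to $P^{(i)}$, and let $A_i(x)$ be its Jacobian. When barycenter mass moves from $x$ to a nearby center $y$, group $i$ effectively pays $(x-y)^\top A_i(x)(x-y)$. The matrices $A_i(x)$ average to the identity. So if all groups use the same partition of $\mu$, they pay exactly the $k$-means cost. A sparse barycenter is less restricted: the groups share the centers and their weights, but each may use its own partition.

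We therefore need one weighted point set that is good for $m$ quadratic forms at once. The shared weights make this problem nonlocal. Each group may carry a net flow of mass through a region, so the usual proof of a quantization law, which cuts space into independent cubes, does not apply.

**Ideas and results.** Our main tool removes these flows by translating each group separately, and then seals the boundary of a cube at negligible cost. This gives the exact limit of $k^{2/d}E_k$, with no smoothness assumption on the densities or the maps (Theorem 1).

To evaluate the limit, we observe that the Voronoi cells of a lattice have the same volume under every quadratic form. A lattice thus satisfies the shared-weight constraint automatically. For $d\ge 3$, a random lattice lets each group pay nearly what it would pay alone, which is proportional to $(\det A_i)^{1/d}$ (Theorem 2). We then characterize the inputs for which (1) is asymptotically exact (Theorem 3). In the plane, random lattices lose a factor $\log m$, and we prove that some inputs force this loss on every weighted point set (Theorem 4).

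Table 1 compares these results with the earlier bounds known to us. The earlier lower bound uses the smallest eigenvalue of each $A_i$, and (1) uses the arithmetic mean of the eigenvalues. The true price is governed by their geometric mean.

*Table 1: Bounds on the price of sparsity.*

| Source | Result | Setting |
|---|---|---|
| Merge inequality [22] | $E_k\le Q_k(\mu)$ | general |
| Variance inequality [7] | $E_k\ge(\frac1m\sum_i\alpha_i)\,Q_k(\mu)$ | $\alpha_i$-strongly convex potentials |
| Theorem 1 | exact limit of $k^{2/d}E_k$ | densities, every $d$ |
| Theorem 2 | determinant formula within $1+\frac2d+O(d^{-2})$ | densities, $d\ge3$ |
| Theorems 2 and 4 | determinant formula within $O(\log m)$, tight | densities, $d=2$ |

**Other related work on quantization.** The asymptotics of $Q_k$ are due to Zador and to Bucklew and Wise; see [9]. For a single locally quadratic distortion, the role of the determinant is known [16, 17]. Codebooks that serve many quadratic forms are studied in [12], in growing dimension and without a shared-weight constraint. Portales, Pauwels and Cazelles [20] bound the sampling error of sparse barycenters, while $E_k$ is their approximation error.

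We use the Lagrangian view of quantization [10] and the blow-up method [8]. Comparing open and closed boundary conditions is a familiar step in random matching [4, 13]. The random lattice estimate for one quadratic form is known [3, 18], and we repeat its short proof. Planar logarithms also occur in random matching [2] and in the comparison of transport cost with Coulomb energy [14]. Our lower bound holds for arbitrary point sets and adds up scales in the spirit of Roth [21].

## 2 Preliminaries

**Notations.** We write $\operatorname{avg}_i$ for $\frac1m\sum_{i=1}^m$, and set $\theta=d/(d+2)$ and $U=[0,1]^d$. The unit ball has volume $\omega_d$. We identify a density with its measure. For a positive definite matrix $A$, let $|z|_A^2=z^\top Az$.

For two measures of equal mass, $\mathcal T_c$ is the optimal transport cost under the cost function $c$. We write $\mathcal T_A$ when $c(x,y)=|x-y|_A^2$, so $\mathcal W^2=\mathcal T_I$. Finally,
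$$Q_k(f)=\inf_{|S|\le k}\int\mathtt{dist}(x,S)^2f(x)\,dx.$$

**Problem 1 (Price of sparsity).** Suppose that each $P^{(i)}$ has a density and a finite moment of some order greater than $2$. Determine $E_k$ as $k\to\infty$.

We keep these assumptions throughout. For fixed $k$, the triangle inequality shows that $E_k$ is continuous in the inputs with respect to $\mathcal W$. Problem 1 therefore also describes discrete samples whose size tends to infinity before $k$ does.

**Proposition 1 (Zador's theorem; see [9]).** *If $f\ge0$ is integrable and has a finite moment of order greater than $2$, then*
$$\lim_{k\to\infty}k^{2/d}Q_k(f)=q_d\Big(\int f^\theta\Big)^{1/\theta}<\infty.$$
*The constant $q_d$ depends only on $d$, and $q_d\ge\frac d{d+2}\,\omega_d^{-2/d}$.*

**Proposition 2 ([1, Propositions 3.5 and 3.8]).** *The barycenter exists and is unique. A distribution $\mu$ with finite second moment is the barycenter if and only if there are convex functions $\varphi_i:\mathbb R^d\to\mathbb R$ such that:*

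- *an optimal coupling of $\mu$ and $P^{(i)}$ is concentrated on the graph of $\partial\varphi_i$;*
- *$\operatorname{avg}_i\varphi_i(y)\le|y|^2/2$ for every $y$, with equality $\mu$-almost everywhere.*

We also use Alexandrov's theorem [23, Theorem 14.25]. At almost every $x_0$, the function $\varphi_i$ has a second-order Taylor expansion with Hessian $A_i(x_0)$, and its subgradients have the corresponding first-order expansion.

**Definition 1 (Simultaneous quantization constant).** For a tuple $\mathbf A=(A_1,\dots,A_m)$ of positive definite matrices, let
$$e_k(\mathbf A)=\inf_{|\mathtt{supp}(\nu)|\le k}\operatorname{avg}_i\mathcal T_{A_i}(1_U,\nu),\qquad q(\mathbf A)=\inf_k k^{2/d}e_k(\mathbf A).$$
We also set $\Delta(\mathbf A)=\operatorname{avg}_i(\det A_i)^{1/d}$.

Tiling $U$ by $n^d$ cubes gives $e_{n^dk}\le n^{-2}e_k$. Since $e_k$ is nonincreasing, it follows that $k^{2/d}e_k(\mathbf A)\to q(\mathbf A)$. The function $q$ is homogeneous of degree one and monotone in each matrix, so it is continuous. Moreover,
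$$q(\mathbf A)\ge q_d\,\Delta(\mathbf A),\qquad\text{and}\qquad q(\mathbf A)\le q_d\ \text{ if }\operatorname{avg}_iA_i=I.\tag{2}$$
For the first bound, apply Proposition 1 to the uniform distribution on each $A_i^{1/2}U$. For the second, give every group the Voronoi assignment of an optimal $k$-means solution.

## 3 The Price of Merging

Lemma 2 below shows that $\mu$ has a density $f$. It also shows that, $\mu$-almost everywhere, $\mathbf A(x)=(A_1(x),\dots,A_m(x))$ consists of positive definite matrices with average $I$. Our main result is stated in these terms.

**Theorem 1.** *For every instance of Problem 1,*
$$\lim_{k\to\infty}k^{2/d}E_k=L:=\Big(\int_{\{f>0\}}\big[f(x)\,q(\mathbf A(x))\big]^\theta dx\Big)^{1/\theta},\qquad 0<L<\infty.$$

Section 3.1 proves this theorem. Sections 3.2–3.4 study the constant $q$.

### 3.1 The Limit Law

Lemmas 1 and 2 rewrite the excess cost as a locally quadratic transport cost. Lemmas 3 and 4 show that an open boundary does not help on a cube. Lemma 5 combines the cubes.

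Let $g(y)=|y|^2-2\operatorname{avg}_i\varphi_i(y)\ge0$ and $Z=\{g=0\}$, so that $\mu(Z)=1$. At $x\in Z$, any choice of subgradients of the $\varphi_i$ averages to a subgradient of $|y|^2/2$, that is, to $x$. Hence each subgradient is unique. We call it $T_i(x)$, and we have $\operatorname{avg}_iT_i(x)=x$. For $x\in Z$ and $y\in\mathbb R^d$, define
$$D_i(x,y)=2\big[\varphi_i(y)-\varphi_i(x)-\langle T_i(x),y-x\rangle\big],\qquad c_i(x,y)=D_i(x,y)+g(y).$$

**Lemma 1.** *We have $c_i\ge D_i\ge0$ and $\operatorname{avg}_ic_i(x,y)=|x-y|^2$. Every finitely supported distribution $\nu$ satisfies*
$$\mathtt{Cost}(\nu)-\mathtt{Cost}(\mu)=\operatorname{avg}_i\mathcal T_{c_i}(\mu,\nu).$$

*Proof.* The inequalities follow from convexity and $g\ge0$. The formula for the average follows from $g(x)=0$ and $\operatorname{avg}_iT_i(x)=x$. With $g_i=|\cdot|^2-2\varphi_i$, expanding the squares gives
$$|T_i(x)-y|^2=|T_i(x)-x|^2+D_i(x,y)+g_i(y)-g_i(x).$$
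Every coupling of $P^{(i)}$ and $\nu$ is the image of a coupling of $\mu$ and $\nu$ under $(x,y)\mapsto(T_i(x),y)$. Therefore
$$\mathcal W^2(P^{(i)},\nu)=\mathcal W^2(P^{(i)},\mu)+\mathcal T_{D_i}(\mu,\nu)+\int g_i\,d(\nu-\mu).$$
After averaging over $i$, the last term becomes $\int g\,d\nu$. ∎

Using the same coupling for every group in Lemma 1 recovers (1).

**Lemma 2.** *The barycenter has a density $f$ and a finite moment of order greater than $2$. For $\mu$-almost every $x_0$, the matrices $A_i(x_0)$ are positive definite and average to $I$. Let $\sigma>0$ be the least of their eigenvalues. For fixed $R,\gamma>0$, the following hold uniformly over $x\in Z$ and $y$ as $\ell\to0$.*

*(a) If both $x$ and $y$ are within $R\ell$ of $x_0$, then $c_i(x,y)=|x-y|^2_{A_i(x_0)}+o(\ell^2)$.*

*(b) If at least one of them is within $R\ell$ of $x_0$ and $|x-y|>\gamma\ell$, then $c_i(x,y)\ge\sigma\gamma^2\ell^2/4$ for small $\ell$.*

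The proof is in Appendix A. We call $x_0$ *good* if it satisfies Lemma 2 and is a Lebesgue point of $f$ with $f(x_0)>0$. Almost every point of $\{f>0\}$ is good. Lemma 2, Proposition 1 and (2) also give $0<L<\infty$.

An **assignment** is a tuple $\pi=(\pi_1,\dots,\pi_m)$ of finite measures on $\mathbb R^d\times\mathbb R^d$ whose first marginals have densities $p_1,\dots,p_m$, and whose second marginals all equal one finitely supported measure $\nu$. The atoms of $\nu$ are its centers. Its **score** at scale $s>0$ is
$$S_s(\pi,\mathbf A)=s^{-2}\operatorname{avg}_i\int|x-y|^2_{A_i}\,d\pi_i+s^d\,|\mathtt{supp}(\nu)|.$$
Assignments can be added, and the score is subadditive.

**Lemma 3 (Rebalancing).** *Suppose that total mass $M$ is deleted from the measures of an assignment. By deleting more mass, we can obtain an assignment in which each $\pi_i$ has lost at most $M$ in all.*

*Proof.* At each center, scale the remaining mass of every group down to the smallest remaining mass there. Each group's loss at that center is then the largest of the original losses, which is at most their sum. ∎

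Define
$$j(\mathbf A)=\min_{n>0}\big(n+q(\mathbf A)n^{-2/d}\big)=\kappa\,q(\mathbf A)^\theta,\qquad\text{where }\kappa=\min_{n>0}(n+n^{-2/d}).$$
Rescaling Definition 1 shows that, for every axis-parallel cube $C$,
$$S_s(\pi,\mathbf A)\ge j(\mathbf A)\,|C|\qquad\text{whenever all }p_i=1_C.\tag{3}$$
The best score with all $p_i=1_U$ is $N_s(\mathbf A)=\inf_k\big(s^{-2}e_k(\mathbf A)+s^dk\big)$, and this tends to $j(\mathbf A)$ as $s\to0$.

We also need an open version of this problem. The groups may now draw mass from outside $U$, and may leave mass in $U$ unassigned at a penalty:
$$B_{s,\lambda}(\mathbf A)=\inf_{\pi:\ \text{all }p_i\le1}\Big[S_s(\pi,\mathbf A)+\lambda s^{-2}\operatorname{avg}_i\int_U(1-p_i)\Big].$$

**Lemma 4 (Sealing).** *For every $\lambda>0$, we have $B_{s,\lambda}(\mathbf A)\to j(\mathbf A)$ as $s\to0$.*

The proof is in Appendix B. We now apply the lemma to $J_h=\min_k\,(h^{-2}E_k+h^dk)$.

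**Lemma 5.** *As $h\to0$, we have $J_h\to\int_{\{f>0\}}j\big(f(x)\mathbf A(x)\big)\,dx=\kappa L^\theta$.*

*Proof. Lower bound.* By Lemma 1, there is an assignment $\pi$ with all $p_i=f$ and
$$h^{-2}\operatorname{avg}_i\int c_i\,d\pi_i+h^d|\mathtt{supp}(\nu)|\le J_h+h.$$
Fix $s,\gamma,\epsilon\in(0,1)$ and put $\ell=h/s$. Tile $\mathbb R^d$ by half-open cubes $\widehat C$ of side $(1+4\gamma)\ell$. For each cube, set
$$a=h^{-2}\operatorname{avg}_i\int_{\{x\in\widehat C\}}c_i\,d\pi_i+h^d|\mathtt{supp}(\nu)\cap\widehat C|,\qquad a'=h^{-2}\operatorname{avg}_i\int_{\{x\in\widehat C\text{ or }y\in\widehat C\}}c_i\,d\pi_i.$$
The sum of $a+\epsilon a'$ over all cubes is at most $(1+2\epsilon)(J_h+h)$.

Fix a good point $x_0$ and write $f_0=f(x_0)$. Let $\widehat C$ be the cube containing $x_0$, and let $C$ be the concentric cube of side $\ell$. Call a pair $(x,y)$ *long* if $|x-y|>\gamma\ell$. Let $M$ be the mass, summed over the groups, of the long pairs with an endpoint in $\widehat C$. For small $h$, Lemma 2(b) gives
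$$M\le\frac{4ms^2a'}{\sigma\gamma^2}.$$

Keep only the centers within distance $\gamma\ell$ of $C$. Among pairs with $x\in C$, this discards only long ones. Next delete the remaining long pairs, multiply each measure by $\min(1,f_0/f(x))$, and rebalance. The multiplication deletes mass $o(\ell^d)$, because $x_0$ is a Lebesgue point. We obtain an assignment carried by $\widehat C\times\widehat C$ with
$$p_i\le f_0,\qquad\int_C(f_0-p_i)\le2M+o(\ell^d).$$
Divide it by $f_0$ and rescale $C$ to $U$. With $\lambda(x_0)=\epsilon\sigma\gamma^2f_0/(8m)$, Lemma 2(a) and the bound on $M$ yield
$$B_{s,\lambda(x_0)}\big(f_0\mathbf A(x_0)\big)\le\ell^{-d}(a+\epsilon a')+o(1)\qquad(h\to0).$$

The function $B_{s,\lambda}(\mathbf A)$ is upper semicontinuous in $(\lambda,\mathbf A)$, so the left side is measurable in $x_0$. Fatou's lemma gives
$$\int_{\{f>0\}}B_{s,\lambda(x)}\big(f(x)\mathbf A(x)\big)\,dx\le(1+4\gamma)^d(1+2\epsilon)\liminf_{h\to0}J_h.$$
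Since $\lambda(x)$ does not depend on $s$, we may let $s\to0$ using Lemma 4 and Fatou's lemma again. Then we let $\gamma,\epsilon\to0$.

*Upper bound.* For a density $f'\le f$, let
$$J_h[f']=\inf_\nu\big(h^{-2}\operatorname{avg}_i\mathcal T_{c_i}(f',\nu)+h^d|\mathtt{supp}(\nu)|\big).$$
This is subadditive in $f'$, and $J_h=J_h[f]$. Let $f_n$ be the restriction of $f$ to $\{|x|\le n,\ f(x)\le n\}$. Using one Voronoi assignment for all groups, Proposition 1 gives
$$\limsup_{h\to0}J_h[f-f_n]\le\kappa q_d^\theta\int(f-f_n)^\theta,$$
which tends to $0$ as $n\to\infty$.

To handle $f_n$, fix $s\le1$ and tile space by cubes of side $\ell=h/s$. Let $C(x)$ be the cube containing $x$. Then
$$J_h[f_n]\le\int\ell^{-d}J_h[f_n1_{C(x)}]\,dx.$$
Using one center per cube bounds the integrand by $dns^{-2}+s^d$. It also bounds its upper limit by $s^d$ at Lebesgue points where $f_n=0$. For small $h$, the integrand vanishes when $|x|>n+1$.

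Now let $x_0$ be a good point that is a Lebesgue point of $f_n$, with $f_0=f_n(x_0)>0$. Take any assignment with all $p_i=1_U$ and rescale it to have source density $f_0$ on $C(x_0)$. Multiply it by $\min(1,f_n(x)/f_0)$ and rebalance. All groups are left with the same unassigned mass $o(\ell^d)$ of $f_n1_{C(x_0)}$. We send this mass to one of the original centers, at cost $o(\ell^{d+2})$. By Lemma 2(a), the upper limit of the integrand at $x_0$ is at most $N_s(f_0\mathbf A(x_0))$. The reverse Fatou lemma gives
$$\limsup_{h\to0}J_h[f_n]\le\int_{\{f_n>0\}}N_s\big(f(x)\mathbf A(x)\big)\,dx+s^d\omega_d(n+1)^d.$$
The last integrand is at most $\inf_k(ns^{-2}Q_k(1_U)+s^dk)$, which is bounded for $s\le1$. We let $s\to0$ by dominated convergence, and then let $n\to\infty$. ∎

*Proof of Theorem 1.* Let $n_*$ be the unique minimizer of $n+Ln^{-2/d}$. Lemma 5 says that $J_h\to n_*+Ln_*^{-2/d}$. Taking $h^d=n_*/k$ in the inequality $J_h\le h^{-2}E_k+h^dk$ gives $\liminf k^{2/d}E_k\ge L$. In particular, every $E_k$ is positive.

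Let $k_h$ attain $J_h$, and put $n_h=h^dk_h$. Since $J_h$ is bounded, $E_{k_h}\to0$, and so $k_h\to\infty$. Thus
$$J_h=n_h+n_h^{-2/d}\,k_h^{2/d}E_{k_h}\ge n_h+(L-o(1))\,n_h^{-2/d}.$$
This forces $n_h\to n_*$, and then $k_h^{2/d}E_{k_h}\to L$.

Given $k$ and $\epsilon>0$, choose $h^d=(1+\epsilon)n_*/k$. Then $k_h\sim k/(1+\epsilon)$, so $E_k\le E_{k_h}$ for large $k$. Hence $\limsup k^{2/d}E_k\le(1+\epsilon)^{2/d}L$, and we let $\epsilon\to0$. ∎

### 3.2 A Determinant Formula

The lower bound in (2) lets each group choose its own centers and weights. For $d\ge3$, sharing them costs only a constant factor, however many groups there are.

**Theorem 2.** *Every positive definite tuple satisfies $q_d\Delta(\mathbf A)\le q(\mathbf A)\le\Gamma\,q_d\Delta(\mathbf A)$, where*
$$\Gamma=\Big(1+\frac2d\Big)\frac{2\pi/d}{\sin(2\pi/d)}\ \text{ for }d\ge3,\qquad\Gamma=4\ln(1+2\pi m)\ \text{ for }d=2.$$
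*Consequently $L_0\le\lim k^{2/d}E_k\le\Gamma L_0$, where*
$$L_0=q_d\Big(\int\big[f(x)\operatorname{avg}_i(\det A_i(x))^{1/d}\big]^\theta dx\Big)^{1/\theta}.$$

For $d=3,4,10$, the factor $\Gamma$ is below $4.04$, $2.36$ and $1.29$, respectively.

*Proof.* For a lattice $\mathcal L$ of covolume one, let
$$V_A(\mathcal L)=\int_{\mathbb R^d/\mathcal L}\min_{y\in\mathcal L}|x-y|_A^2\,dx.$$
We first show that
$$q(\mathbf A)\le\operatorname{avg}_iV_{A_i}(\mathcal L).\tag{4}$$
Fix $n>0$ and scale $\mathcal L$ by $sn^{-1/d}$. Group $i$ sends each Voronoi cell of the norm $|\cdot|_{A_i}$ to its lattice point. All these cells have the same volume. Keep a lattice point, with all $m$ of its cells, if any of those cells meets $U$. This is an assignment with $p_i\le1$ everywhere and $p_i=1$ on $U$. As $s\to0$, its score tends to $n+n^{-2/d}\operatorname{avg}_iV_{A_i}(\mathcal L)$. By Lemma 4, this limit is at least $j(\mathbf A)$. Minimizing over $n$ proves (4).

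Now choose $\mathcal L$ from the Haar probability measure, and choose $x$ uniformly modulo $\mathcal L$. Siegel's formula [15] states that $\mathbb E\sum_{z\in\mathcal L\setminus\{0\}}F(z)=\int F$ for integrable $F$ and $d\ge2$. Let $N$ count the points of $\mathcal L-x$ in an ellipsoid $X$ of volume $v$. Then $\mathbb EN=v$ and
$$\mathbb EN^2=\mathbb E\sum_{z\in\mathcal L}|X\cap(X+z)|=v+v^2.$$
By Cauchy–Schwarz, $\Pr[N=0]\le1/(1+v)$. So if $\det A=1$,
$$\Pr\Big[\min_{y\in\mathcal L}|x-y|_A^2>t\Big]\le\frac1{1+\omega_dt^{d/2}}.\tag{5}$$
For $d\ge3$, integrating (5) and using homogeneity in $A$ gives
$$\mathbb EV_A(\mathcal L)\le(\det A)^{1/d}\,\omega_d^{-2/d}\,\frac{2\pi/d}{\sin(2\pi/d)}.$$
The claim follows from (4) and the lower bound on $q_d$ in Proposition 1.

For $d=2$ the integral of (5) diverges, so we discard the worst lattices. Let $A_i'=A_i/\sqrt{\det A_i}$, and let $r_i$ be the length of a shortest nonzero vector of $\mathcal L$ in the norm $|\cdot|_{A_i'}$. Siegel's formula gives $\Pr[r_i<r]\le\pi r^2$. Hence the event $\mathcal G$ that all $r_i^2\ge1/(2\pi m)$ has probability at least $1/2$.

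In this norm, the lattice consists of parallel rows with spacing $r_i$, at distance $1/r_i$ from each other. Minkowski's theorem gives $r_i^2\le4/\pi$. On $\mathcal G$, the squared covering radius is therefore at most $(r_i^2+r_i^{-2})/4\le2m$. By (5),
$$\mathbb E\big[V_{A_i'}(\mathcal L)\mid\mathcal G\big]\le2\int_0^{2m}\frac{dt}{1+\pi t}=\frac2\pi\ln(1+2\pi m).$$
We conclude by (4) and $q_2\ge1/(2\pi)$. ∎

For Gaussians, the formula becomes a geometric mean of ordinary $k$-means costs.

**Corollary 1.** *If $d\ge2$ and the inputs are nondegenerate Gaussians, then*
$$1\le\lim_{k\to\infty}\frac{E_k}{\operatorname{avg}_i\sqrt{Q_k(\mu)\,Q_k(P^{(i)})}}\le\Gamma.$$

*Proof.* The barycenter is Gaussian and the maps $T_i$ are affine [1]. Proposition 1 gives $Q_k(P^{(i)})/Q_k(\mu)\to(\det A_i)^{2/d}$, and Theorem 1 gives $E_k/Q_k(\mu)\to q(\mathbf A)/q_d$. Now apply Theorem 2. ∎

### 3.3 When Merging by $k$-Means Is Optimal

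Part (a) of the next theorem concerns the merge bound (1). Part (b) shows that recomputing the weights and assignments afterwards, as [22] does, need not repair the loss.

**Theorem 3.** *(a) The limit of $E_k/Q_k(\mu)$ equals $1$ if, for $\mu$-almost every $x$, every $A_i(x)$ is a multiple of the identity. Otherwise it is strictly less than $1$.*

*(b) Let $d\ge2$, $\rho>1$ and $M>0$. There are two Gaussians with the following property. For every large $k$, their barycenter has a $\rho$-approximate $k$-means solution $S$ such that every distribution $\nu$ supported on $S$ satisfies*
$$\mathtt{Cost}(\nu)-\mathtt{Cost}(\mu)\ge M\,E_k.$$

For part (a) we need a strict form of (2).

**Lemma 6.** *If $\operatorname{avg}_iA_i=I$ and $A_1$ is not a multiple of $I$, then $q(\mathbf A)<q_d$.*

*Proof.* For a rotation $O$, write $\mathbf A^O=(O^\top A_iO)_i$. By Proposition 2, the uniform distribution on $OU$ is the barycenter of its images under the maps $x\mapsto A_ix$. For this instance, Lemma 1 gives $E_k=e_k(\mathbf A^O)$. Theorem 1 then shows that $q(\mathbf A^O)=q(\mathbf A)$. So it suffices to find one $O$ with $q(\mathbf A^O)<q_d$.

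Let $S\subset U$ minimize $s^{-2}\int_U\mathtt{dist}(x,S)^2dx+s^d|S|$. The minimum tends to $\kappa q_d^\theta$ as $s\to0$. For every $O$, it equals the score under $\mathbf A^O$ of the assignment in which all groups use the Euclidean Voronoi cells. We improve this assignment by a fixed amount. Below, $c$ and $C$ are positive constants independent of $s$.

As in [11], the set $S$ is well spread. Adding a point of $U$ at distance $r$ from $S$ lowers the integral by at least $cr^{d+2}$, so $r\le Cs$. Each center is the centroid of its cell, and the cell has volume at most $Cs^d$. Deleting a center and sending its cell to another center at distance $r$ raises the integral by at most $Cs^dr^2$. Hence distinct centers are at least $cs$ apart.

For small $s$, at least $cs^{-d}$ cells lie in the interior of $U$. Each contains a ball of radius $cs$, has diameter at most $Cs$, and has at most $C$ facets. So one of its facets has area at least $cs^{d-1}$, and by convexity contains a $(d-1)$-dimensional disc of radius $cs$.

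Let $y,y'$ be the centers on the two sides of this facet. The two pyramids over the facet with apexes $y$ and $y'$ together contain a ball of radius $cs$, centered at a point $w$ of the facet. Pyramids over different facets have disjoint interiors. We thus obtain at least $cs^{-d}$ disjoint balls of this kind.

In one such ball, put $z=y'-y$ and $A=O^\top A_1O$. Group 1 currently sends the half $\langle x-w,z\rangle>0$ to $y'$ and the other half to $y$. Let it send the half $\langle x-w,Az\rangle>0$ to $y'$ instead. The weights do not change. Since
$$|x-y|_A^2-|x-y'|_A^2=2\langle x-w,Az\rangle+\text{const},$$
its cost falls by $cs^{d+1}\big(|Az|-\langle Az,z\rangle/|z|\big)$.

The expression in parentheses is nonnegative, and vanishes only if $z$ is an eigenvector of $A$. Its mean over a uniformly random $O$ is therefore a positive constant times $|z|$. Summing over the balls, we find an $O$ for which the score falls by at least $c$. For small $s$, (3) now gives $j(\mathbf A^O)<\kappa q_d^\theta$. ∎

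*Proof of Theorem 3.* (a) Consider tuples with average $I$. If all their matrices are multiples of $I$, then $\Delta(\mathbf A)=1$, and (2) gives $q(\mathbf A)=q_d$. Otherwise Lemma 6 gives $q(\mathbf A)<q_d$. Now compare the integrals in Theorem 1 and Proposition 1.

(b) For $\tau\in(0,1)$, let
$$A_1=\operatorname{diag}(2-\tau,\tau,1,\dots,1),\qquad A_2=2I-A_1,\qquad P^{(i)}=\mathcal N(0,A_i^2).$$
By Proposition 2, $\mu=\mathcal N(0,I)$ and $c_i(x,y)=|x-y|^2_{A_i}$. Theorem 2 gives $\lim k^{2/d}E_k=\Theta(\tau^{1/d})$.

Take an optimal $k$-means solution for $\mu$, and round the first coordinate of each center to the nearest multiple of $\epsilon k^{-1/d}$. The square root of the $k$-means cost rises by at most $\epsilon k^{-1/d}/2$. For a small $\epsilon$ depending only on $\rho$ and $d$, the resulting set $S$ is $\rho$-approximate for all large $k$. By Lemma 1, every $\nu$ supported on $S$ has excess cost at least
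$$\frac12\int\mathtt{dist}(x_1,\epsilon k^{-1/d}\mathbb Z)^2\,d\mu=\Big(\frac{\epsilon^2}{24}+o(1)\Big)k^{-2/d}.$$
This bound does not depend on $\tau$, so a small enough $\tau$ proves the claim. ∎

### 3.4 The Logarithm in the Plane

The factor $\log m$ in Theorem 2 is necessary, even with arbitrary centers and weights.

**Theorem 4.** *Let $d=2$ and $m\ge4$. Let $u_i$ be the unit vector at angle $\pi i/m$, and define $A_i$ by*
$$|z|^2_{A_i}=m\langle z,u_i\rangle^2+m^{-1}\langle z,u_i^\perp\rangle^2.$$
*Then $\Delta(\mathbf A)=1$ and $q(\mathbf A)\ge c\log m$ for an absolute constant $c>0$. In particular, there are $m$ planar Gaussians for which $L/L_0=\Theta(\log m)$.*

The next lemma splits a transport cost among scales. We then show that $\Omega(\log m)$ scales each contribute a fixed amount. We write $\Psi_R(z)=R^{-2}\Psi(z/R)$.

**Lemma 7.** *Let $\Psi$ be a real Schwartz function on $\mathbb R^2$ with $\widehat\Psi$ supported in $\{1/3\le|\zeta|\le7\}$. Suppose that $\Psi$ and its first two derivatives are bounded by $C_0(1+|z|)^{-3}$. Let $\mu_0,\nu$ be compactly supported measures of equal mass, where $\mu_0$ has density at most $1$. Let $R$ range over a geometric progression of ratio $2$. Then we can write $(\nu-\mu_0)*\Psi_R=G_R+H_R$, with $\widehat G_R$ supported in $\mathtt{supp}(\widehat{\Psi_R})$, so that*
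$$\sum_RR^2\big(\|G_R\|_2^2+\|H_R\|_1\big)\le C\,\mathcal W^2(\mu_0,\nu).$$
*The constant $C$ depends only on $C_0$.*

The proof is in Appendix A.

*Proof of Theorem 4.* Let $\mu_0$ be Lebesgue measure on a square of area $k$, and let $\nu$ have mass $k$ and at most $k$ atoms. By scaling, it suffices to prove that $\operatorname{avg}_i\mathcal T_{A_i}(\mu_0,\nu)\ge ck\log m$ for all large $k$. All constants below are absolute.

*Step 1: a decomposition into sectors.* Choose smooth functions $a,b\ge0$, supported in $[1/2,2]$ and $[-1,1]$, with $\sum_{\Lambda\in2^{\mathbb Z}}a(r/\Lambda)=1$ for $r>0$ and $\sum_{n\in\mathbb Z}b(r-n)=1$. Define
$$\widehat\psi_{i,\Lambda}(\xi)=a(|\xi|/\Lambda)\,b\big(m\angle(\xi,u_i)/\pi\big),$$
where $\angle\in(-\pi/2,\pi/2]$ is the signed angle between the two lines. These functions sum to $1$ for $\xi\ne0$. Almost every $\xi$ lies in at most four of their supports.

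In the coordinates $\zeta=\big(\langle\xi,u_i\rangle,\,m\langle\xi,u_i^\perp\rangle\big)/\Lambda$, each of them becomes
$$\widehat\Psi(\zeta)=a\Big(\sqrt{\zeta_1^2+\zeta_2^2/m^2}\Big)\,b\Big(\frac m\pi\arctan\frac{\zeta_2}{m\zeta_1}\Big).$$
This function is supported in $\{1/3\le|\zeta_1|\le2,\ |\zeta_2|\le2\pi\}$, and each of its derivatives is bounded uniformly in $m$. So $\Psi$ satisfies the hypotheses of Lemma 7 with an absolute $C_0$.

We have $\psi_{i,\Lambda}=\Psi_R\circ M_i$, where $R=\sqrt m/\Lambda$ and $M_iz=(\sqrt m\langle z,u_i\rangle,\langle z,u_i^\perp\rangle/\sqrt m)$. The map $M_i$ preserves area, and $|M_iz|=|z|_{A_i}$. Applying Lemma 7 in these coordinates gives $(\nu-\mu_0)*\psi_{i,\Lambda}=G_{i,\Lambda}+H_{i,\Lambda}$ with
$$\sum_\Lambda\Phi_{i,\Lambda}\le C\,\mathcal T_{A_i}(\mu_0,\nu),\qquad\Phi_{i,\Lambda}:=\frac m{\Lambda^2}\big(\|G_{i,\Lambda}\|_2^2+\|H_{i,\Lambda}\|_1\big).\tag{6}$$

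*Step 2: small ellipses around the atoms miss most of the square.* Fix a Schwartz function $\eta\ge0$ with $\int\eta=1$ and $\int_{|z|>1/4}\eta\le1/100$, such that $\widehat\eta$ is supported in a disc $\{|\xi|\le K\}$. A normalized dilate of the square of a real band-limited Schwartz function will do.

For a unit vector $u$ and $1\le t\le\sqrt m$, let $Bz=(t\langle z,u\rangle,\langle z,u^\perp\rangle/t)$ and $\eta_B=\eta\circ B$. Remove from the square the ellipses $\{z:|B(z-y)|\le1/4\}$ around all atoms $y$. The remaining set $X$ has area at least $(1-\pi/16)k$. We have $\int_X\nu*\eta_B\le k/100$. We also have $\int_X\mu_0*\eta_B\ge|X|-o(k)$, uniformly in $u$ and $t$ for fixed $m$. So for large $k$,
$$\int_X(\mu_0-\nu)*\eta_B\ge k/2.$$

Let $\mathcal I$ be the set of pairs $(i,\Lambda)$ for which the supports of $\widehat\psi_{i,\Lambda}$ and $\widehat{\eta_B}$ meet. Then $(\nu-\mu_0)*\eta_B=G+H$, where $G=\sum_{\mathcal I}G_{i,\Lambda}*\eta_B$ and $H=\sum_{\mathcal I}H_{i,\Lambda}*\eta_B$. Hence
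$$k/2\le\sqrt k\,\|G\|_2+\|H\|_1\le k/4+\|G\|_2^2+\|H\|_1.$$
We bound $G$ by Plancherel's theorem and the bounded overlap of the sectors, and $H$ by the triangle inequality. This gives
$$k\le16\sum_{(i,\Lambda)\in\mathcal I}\frac{\Lambda^2}m\,\Phi_{i,\Lambda}.\tag{7}$$

*Step 3: averaging over the ellipses.* On the support of $\widehat{\eta_B}$ we have $|\xi|\le Kt$ and $|\langle\xi,u^\perp\rangle|\le K/t$. So $(i,\Lambda)\in\mathcal I$ requires both $\Lambda\le2Kt$ and
$$|\angle(u,u_i)|\le\frac\pi m+\frac C{t\Lambda}.$$
Since $t\Lambda\le2Km$, a uniformly random $u$ satisfies the latter with probability at most $C/(t\Lambda)$. Averaging (7) over $u$ gives
$$k\le C\operatorname{avg}_i\sum_{\Lambda\le2Kt}\frac\Lambda t\,\Phi_{i,\Lambda}.$$
Sum this over the powers of two $t\in[1,\sqrt m]$. There are at least $\frac12\log_2m$ of them, and for each $\Lambda$ the coefficients $\Lambda/t$ sum to at most $4K$. By (6), we obtain $k\log m\le C\operatorname{avg}_i\mathcal T_{A_i}(\mu_0,\nu)$.

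Finally, $\operatorname{avg}_iA_i=\frac12(m+m^{-1})I$. Rescale the tuple to have average $I$, which leaves $q/\Delta$ unchanged, and take $P^{(i)}=\mathcal N(0,A_i^2)$. By Proposition 2, the barycenter is $\mathcal N(0,I)$ and the Jacobians are the $A_i$. The matching upper bound is Theorem 2. ∎

## 4 Conclusion

We determined the leading term of the price of sparsity for Wasserstein barycenters. Merging by $k$-means makes all groups share one partition of the barycenter, while an optimal solution only shares centers and weights. The difference can be an unbounded factor. For $d\ge3$, sharing centers and weights costs at most a constant factor over quantizing for each group separately. In the plane it can cost $\Theta(\log m)$.

These results are asymptotic in $k$, and they do not give a new worst-case approximation ratio for discrete inputs. Two questions remain open. Can a merge step based on local lattices approximate $E_k$ efficiently for finite $k$, perhaps using $O(k)$ centers? What is the sharp constant in front of $\log m$ in the plane?

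## Appendix A: Omitted Proofs

Both appendices use the following notation. Suppose that the first marginal of a measure $\pi$ on $\mathbb R^d\times\mathbb R^d$ has density at most $1$. For a scalar or vector function $w(x,y)$, let $[w]$ be the density of the first marginal of $w\pi$. By the triangle and Cauchy–Schwarz inequalities,
$$\|[w]\|_1\le\|w\|_{L^1(\pi)},\qquad\|[w]\|_2\le\|w\|_{L^2(\pi)}.\tag{8}$$

**Proof of Lemma 2.** Lemma 1 gives $D_i(x,y)\le m|x-y|^2$. For $x,x'\in Z$ and any $y$, convexity gives
$$\langle T_i(x')-T_i(x),\,y-x'\rangle\le\tfrac12D_i(x,y).$$
Choose $y-x'$ of length $|x-x'|$ in the direction of $T_i(x')-T_i(x)$. This shows that $T_i$ is $2m$-Lipschitz on $Z$.

The map $T_i$ pushes $\mu$ to the absolutely continuous measure $P^{(i)}$. So a subset of $Z$ is $\mu$-null whenever its image is Lebesgue-null. This applies to every Lebesgue-null subset of $Z$, so $\mu$ has a density. By the area formula, it also applies to the set where $\det A_i=0$.

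The identity $x=\operatorname{avg}_iT_i(x)$ gives the moment bound. Differentiating it at density points of $Z$ gives $\operatorname{avg}_iA_i(x_0)=I$, and hence $g(y)=o(|y-x_0|^2)$. Part (a) follows by substituting the Alexandrov expansions of $\varphi_i$ and $T_i$ into $D_i$.

For (b), the segment from $x$ to $y$ contains a subsegment from $z$ to $z'$, in the same direction, that has length $\gamma\ell$ and lies within $(R+\gamma)\ell$ of $x_0$. The function $D_i(x,\cdot)$ is nonnegative and nondecreasing along the segment. Therefore
$$c_i(x,y)\ge D_i(x,z)+D_i(x,z')-2D_i\big(x,\tfrac{z+z'}2\big)=2\Big[\varphi_i(z)+\varphi_i(z')-2\varphi_i\big(\tfrac{z+z'}2\big)\Big].$$
The right side equals $\frac12|z-z'|^2_{A_i(x_0)}+o(\ell^2)$, which proves (b). ∎

**Proof of Lemma 7.** Let $\pi$ be an optimal coupling of $\mu_0$ and $\nu$, and write $w=y-x$. Then
$$(\nu-\mu_0)*\Psi_R(z)=-(\nabla\Psi_R*[w])(z)+\int r_R(z,x,w)\,d\pi,$$
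where the convolution uses the dot product and
$$r_R(z,x,w)=\Psi_R(z-x-w)-\Psi_R(z-x)+\langle\nabla\Psi_R(z-x),w\rangle.$$
Let $H_R$ be the part of the last integral with $|w|>R$, and let $G_R$ be everything else. The Fourier support condition holds because $G_R$ is a superposition of translates of $\Psi_R$ and its derivatives.

For the linear term, Plancherel's theorem, the bounded overlap of the annuli, and (8) give
$$\sum_RR^2\|\nabla\Psi_R*[w]\|_2^2\le C\|[w]\|_2^2\le C\int|w|^2d\pi.$$
If $|w|\le R$, Taylor's theorem gives $|r_R|\le C|w|^2R^{-4}(1+|z-x|/R)^{-3}$. By Young's inequality and (8), this part of the integral has squared $L^2$ norm at most $CR^{-4}\int_{|w|\le R}|w|^4d\pi$.

For the remaining part, $\|H_R\|_1\le CR^{-1}\int_{|w|>R}|w|\,d\pi$. We multiply the last two bounds by $R^2$ and sum over $R$, using
$$\sum_{R\ge|w|}R^{-2}|w|^4\le\tfrac43|w|^2,\qquad\sum_{R<|w|}R|w|\le2|w|^2.\qquad∎$$

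## Appendix B: The Sealing Technique

**Proof of Lemma 4.** Since $B_{s,\lambda}\le N_s\to j(\mathbf A)$, it suffices to show that $\beta:=\liminf_{s\to0}B_{s,\lambda}(\mathbf A)$ is at least $j(\mathbf A)$. Take a sequence $s\to0$ and assignments $\pi=\pi^s$ whose penalized scores tend to $\beta$. Then
$$\int|x-y|^2d\pi_i=O(s^2),\qquad\int_U(1-p_i)=O(s^2).\tag{9}$$
We will build an assignment that covers a small cube exactly, and then apply (3). Let $\|\mathbf A\|$ be the largest eigenvalue in the tuple, and let $[\cdot]_i$ be the notation of (8) for $\pi_i$.

*Step 1: a cube with nearly constant flows.* Define measures $\Sigma^s$ and vector fields $v_i^s$ by
$$\Sigma^s(X)=s^{-2}\operatorname{avg}_i\int_{\{y\in X\}}|x-y|_{A_i}^2d\pi_i+s^d|\mathtt{supp}(\nu)\cap X|,\qquad v_i^s=\Big[\frac{y-x}s\Big]_i.$$
By (8) and (9), the fields are bounded in $L^2$. Along a subsequence, $v_i^s\rightharpoonup v_i$ weakly in $L^2$, and $\Sigma^s$ converges vaguely to a measure $\Sigma$ of mass at most $\beta$.

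The Lebesgue derivative of $\Sigma$ is at most $\beta$ on a subset of $U$ of positive measure. Choose an interior point of $U$ in this subset that is also an $L^2$-Lebesgue point of every $v_i$, and let $b_i$ be the value of $v_i$ there. Given $\epsilon>0$, a small closed cube $C\subset U$ centered at this point satisfies
$$\limsup_{s\to0}\Sigma^s(C)\le\Sigma(C)\le(\beta+\epsilon)|C|,\qquad\sum_i\int_C|v_i-b_i|^2\le\epsilon|C|.\tag{10}$$
Let $\ell$ be its side length.

*Step 2: cutting off and translating.* Fix $\delta\in(0,1/2)$. Choose a smooth function $\chi$, supported in the interior of $C$, with
$$0\le\chi\le1-\delta,\qquad\int\chi\ge(1-2\delta)|C|,\qquad|\nabla\chi|\le K/\ell,$$
where $K$ depends only on $\delta$ and $d$.

Let $\tau$ be half the distance from $\mathtt{supp}(\chi)$ to $\partial C$. Delete all pairs with $|x-y|>\tau$ and rebalance. This removes mass $O(s^2)$, so (9) still holds. By Cauchy–Schwarz, it changes $v_i^s$ by $O(s)$ in $L^1$. The fields remain bounded in $L^2$, so their weak limits are unchanged.

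Let $\tilde\pi_i$ be the image of $\chi(y)\pi_i$ under $(x,y)\mapsto(x+sb_i,y)$. These measures have the common second marginal $\chi\nu$, so they form an assignment. Their first marginals are $\tilde p_i=[\chi(y)]_i(\cdot-sb_i)$. Each is at most $1-\delta$, and is supported in $C$ for small $s$.

We claim that, weakly in $L^2$,
$$\frac{\tilde p_i-\chi}s\rightharpoonup\langle\nabla\chi,\,v_i-b_i\rangle.\tag{11}$$
To see this, write
$$\frac{[\chi(y)]_i-\chi}s=\Big[\frac{\chi(y)-\chi(x)}s\Big]_i-\frac{\chi\,(1-p_i)}s.$$
By (8) and (9), the first term is bounded in $L^2$ and differs from $\langle\nabla\chi,v_i^s\rangle$ by $O(s)$ in $L^1$. Since $0\le1-p_i\le1$, (9) shows that the second term is bounded in $L^2$ and is $O(s)$ in $L^1$. So the left side converges weakly to $\langle\nabla\chi,v_i\rangle$. Translation by $sb_i$ does not change this limit, and $(\chi(\cdot-sb_i)-\chi)/s\to-\langle\nabla\chi,b_i\rangle$. This proves (11).

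Next we bound the effect of the translation on the cost. By (9), $s^{-1}\int(y-x)\chi(y)\,d\pi_i\to\int\chi v_i$ and $\int\chi\,d\nu\to\int\chi$. Hence
$$s^{-2}\int\big(|y-x-sb_i|_{A_i}^2-|y-x|_{A_i}^2\big)\chi(y)\,d\pi_i\longrightarrow\int\chi\,\big(|v_i-b_i|_{A_i}^2-|v_i|_{A_i}^2\big).$$
By (10), the limit is at most $\|\mathbf A\|\epsilon|C|$, and therefore
$$\limsup_{s\to0}S_s(\tilde\pi,\mathbf A)\le\big(\beta+\epsilon+\|\mathbf A\|\epsilon\big)|C|.\tag{12}$$

*Step 3: assigning the remainder.* The densities $r_i=1_C-\tilde p_i$ are at least $\delta$ on $C$. They have the same mass, which is at most $(2\delta+o(1))|C|$. Define
$$\|w\|_{-1}=\sup\Big\{\int_Cw\zeta:\ \int_C\zeta=0,\ \int_C|\nabla\zeta|^2\le1\Big\}.$$
The Benamou–Brenier formula, applied to the linear interpolation between $r_i$ and $r_1$, gives the standard bound $\mathcal W^2(r_i,r_1)\le\delta^{-1}\|r_i-r_1\|_{-1}^2$ (see [19]).

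By Rellich's theorem, weak convergence in $L^2(C)$ implies convergence in $\|\cdot\|_{-1}$. By Poincaré's inequality, $\|w\|_{-1}\le\ell\|w\|_2$. So (10) and (11) yield
$$\limsup_{s\to0}s^{-2}\mathcal W^2(r_i,r_1)\le\frac{2K^2\epsilon}\delta\,|C|.$$

Divide $C$ into $\lceil\ell\delta^{1/4}/s\rceil^d$ equal cubes. Let $\nu'$ place the $r_1$-mass of each cube at its center. Then
$$\limsup_{s\to0}s^d|\mathtt{supp}(\nu')|\le\delta^{d/4}|C|,\qquad\limsup_{s\to0}s^{-2}\mathcal W^2(r_1,\nu')\le2d\sqrt\delta\,|C|.$$
Transport every $r_i$ to $\nu'$. The cost satisfies
$$\mathcal T_{A_i}(r_i,\nu')\le2\|\mathbf A\|\big(\mathcal W^2(r_i,r_1)+\mathcal W^2(r_1,\nu')\big).$$

Adding this assignment to $\tilde\pi$ gives one in which every first marginal is exactly $1_C$. By (3), (12) and the bounds above,
$$j(\mathbf A)\le\beta+\epsilon+\|\mathbf A\|\Big(\epsilon+\frac{4K^2\epsilon}\delta+4d\sqrt\delta\Big)+\delta^{d/4}.$$
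Letting $\epsilon\to0$ and then $\delta\to0$ gives $j(\mathbf A)\le\beta$. ∎
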